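\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\title{Audited Scoring Rules:\\ Honest Conditional Predictions under Arbitrary Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal who acts on conditional predictions gives the predictors a reason to manipulate the choice of action. Hudson showed that zero-sum competition solves this problem when every agent knows the true outcome distributions, and left open the case of agents with different information. We give a mechanism that works for every information structure, without the principal knowing which one applies. It is deterministic, its scores are bounded and do not involve the principal's preferences, and it relies on an auditor who has no private information. In every equilibrium no audit occurs, predictions are honest for all actions, and the principal takes the best action given a pooled prediction. This prediction uses all private information in generic finite settings, and no mechanism can guarantee more in any setting. One step of the mechanism requires sequential rationality, and we prove that Nash equilibrium alone cannot give the result. Finally, with $K$ actions and one expert, biases or optimization errors of size $\epsilon$ cost the principal $O((K\epsilon)^{1/3})$. This rate is optimal even among randomized mechanisms that know $\epsilon$.
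\end{abstract}

\section{Introduction}
Predictions are usually requested so that someone can act on them, and a prediction that is acted on can change the outcome it describes \citep{perdomo}. Asking for one prediction per action does not remove the difficulty. Only the prediction for the chosen action can be checked, so a predictor may misreport the others in order to choose the test it will face \citep{othman}.

\citet{hudson} found a way around this. If two or more agents all know the true distributions, and each is paid its accuracy minus the average accuracy of the rest, then no action is more profitable than another. Under a suitable deterministic decision rule, every equilibrium selects the principal's best action and contains honest predictions for it.

That argument needs the agents to know the same things. Once one of them knows more, it gains by steering the principal toward the action where its advantage is largest. Yet differences in knowledge are the usual reason to consult several experts, whether they are people or AI systems with access to different data. Hudson names this as the main theoretical problem left open.

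\subsection{Our Contribution}
We remove the assumption of common information. The experts' signals may be discrete or continuous, correlated in any way, and related to outcomes in any way. The principal knows none of this and may have any preferences over outcome distributions.

Our main result (Theorem~\ref{main}) is a deterministic mechanism whose equilibria, pure or mixed, all have the same outcome. Every expert reports honestly for every action, taken or not, and the principal takes the best action given the pooled prediction. Honesty is enforced by an auditor who can force an action and ask the experts to predict its outcome again. She is paid when they change their answers, so she needs no private information. One expert and one uninformed agent are therefore enough.

Two impossibility results accompany the theorem. No mechanism can guarantee to pool more information (Theorem~\ref{frontier}). No mechanism achieves even Hudson's weaker conclusion in all Nash equilibria of all information structures (Theorem~\ref{nash}), so our departure from one-shot reporting is necessary.

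We then give two extensions. Two or more experts with arbitrary information can audit each other, provided they infer nothing from an unexpected audit (Theorem~\ref{mutual}). The guarantee with an auditor also survives small biases and mistakes, with a cube-root rate that is optimal for one expert (Theorems~\ref{robust} and~\ref{lower}).

\subsection{Related Work}
The closest work is \citet{hudson}. Its recent extension by \citet{hsp} lets one agent challenge another's choice of outcome set, and still assumes that both hold the same beliefs. \citet{babichenko} studies a zero-sum contest between unequally informed agents, and shows that scoring tests that identify the better informed one can lose half of the welfare.

Other approaches allow private information at some other cost. \citet{chen} take every action with positive probability. \citet{oesterheld} write the principal's utility into the score, and show that essentially only the expected utility of the recommended action can then be strictly elicited. \citet{wang} score predictions against a proxy, which must come from the principal, an aligned advisor, or peers who have performed several similar tasks.

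We borrow several ideas from implementation theory. Challenges that are never made in equilibrium go back to \citet{moore}, where the challenger knows the state. Scoring rules and challenges are combined by \citet{banerjee} in a model with hard evidence, and \citet{cks} obtain exact implementation with small transfers under private values. Our questionnaire encodes a hierarchy of beliefs \citep{mertens}. Eliciting such a hierarchy level by level, and the fact that nothing finer can be guaranteed, are ideas of \citet{abreu}, which Lemma~\ref{pool} and Theorem~\ref{frontier} adapt. The new ingredients, as far as we know, are the payment of an uninformed challenger for an expert's self-contradiction, and an audit fee set by a forecast of the audit.

The proof of Theorem~\ref{nash} starts from the kind of convexity argument used by \citet{oesterheld}. Experts with a stake in the decision are studied by \citet{boutilier} and \citet{wuthrich}. The latter also prove lower bounds on manipulation under a limited budget. In Theorem~\ref{lower} the limit on incentives comes instead from the cost of taking bad actions.

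\section{Background and Definitions}
Let $\A$ be a set of $K\ge2$ actions and $\Out$ a finite set of at least two outcomes. The principal has complete and transitive preferences over $\Delta(\Out)$ and a fixed way of breaking ties. Given predictions $p_{i,a}\in\Delta(\Out)$ from each agent $i$ for each action $a$, Hudson's \textit{optimistic-max} rule picks the action with the most preferred single prediction. We take this rule to be measurable.

There are $n\ge1$ experts. An \textit{information structure} consists of random signals $t=(t_1,\dots,t_n)$ in standard Borel spaces and a measurable function $q(t)\in\Delta(\Out)^{\A}$. Expert $i$ observes $t_i$. We write $Y_a$ for the indicator vector of the outcome if $a$ is taken, so that $\E[Y_a\mid t]=q_a(t)$. The structure is common knowledge among the agents and unknown to the principal.

An agent is \textit{uninformed} if she has no private signal. Public information is treated as part of the structure. Hudson's model is thus the case where $q$ is constant, and there every agent is uninformed in our sense. The \textit{auditor}, agent $0$, is an uninformed agent. All agents maximize their expected scores, and may randomize using independent private seeds $\xi_i$.

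A \textit{mechanism} is any game form that ends by choosing an action, and assigns bounded scores depending on the play and on the outcome of that action. A \textit{plan} is a possibly random rule for playing it, and a strategy assigns a plan to each signal. A mechanism is \textit{quasi-strictly proper} if it has an equilibrium, and in every equilibrium the best action is taken and the predictions for that action are honest. It is \textit{strictly proper} if it has an equilibrium and all reports in every equilibrium are honest. Statements about equilibrium play hold with probability one.

In these terms, Theorem 2 of \citet{hudson} says that when $q$ is constant and there are at least two agents, the optimistic-max rule with a zero-sum scoring rule is quasi-strictly proper in pure Nash equilibrium, with full honesty as one of the equilibria.

All our scores are quadratic. We will repeatedly use the fact that if $b=\E[Z\mid\F]$ and $x$ is $\F$-measurable, then
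\begin{equation}\label{pyth}
\E\|x-Z\|^2=\E\|x-b\|^2+\E\|b-Z\|^2 .
\end{equation}

\section{Theoretical Results}
An example shows how private information breaks zero-sum competition. The principal wants to maximize the probability of success. Action $a_1$ is known to succeed with probability $0.9$. Action $a_2$ succeeds with probability $0.2$ or $0.8$, equally likely, and only agent 1 knows which. Agent 2 honestly predicts $0.9$ and $0.5$. If agent 1 is also honest, then $a_1$ is taken and he scores zero. After seeing $0.8$ he can instead report $0.91$ for $a_2$. The worse action is taken, and under quadratic scoring he expects $0.3^2-0.11^2>0$.

Our mechanism begins with a questionnaire. A \textit{question} is defined recursively as a tuple $z=(i,a,o,M)$. Here $i$ is the expert being asked, $a\in\A$, $o\in\Out$, and $M$ is a finite, possibly empty, multiset of questions for experts other than $i$. Its size is $|z|=1+\sum_{z'\in M}|z'|$. The answer $m_z\in[0,1]$ is a prediction of the \textit{target}
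\[
Z_z=Y_{a,o}\prod_{z'\in M}m_{z'} .
\]
Questions of size one ask for ordinary conditional predictions, and for each $i$ and $a$ their answers must form a probability vector. Larger questions ask how the outcome varies with what the other experts say. The \textit{basic} questionnaire contains only the questions of size one. The \textit{full} questionnaire contains all of them.

The \textit{honest answers} are defined by induction on size:
\[
h_z=\E\Big[Y_{a,o}\prod_{z'\in M}h_{z'}\;\Big|\;t_i\Big].
\]
Let $m_i$ and $h_i$ list expert $i$'s actual and honest answers. For the full questionnaire, we call $\bar q=\E[q\mid h_1,\dots,h_n]$ the \textit{pooled prediction}. Let $a^*$ be the principal's most preferred action under $\bar q$.

Answers are compared in the norm $\|x\|^2=\sum_z\omega_zx_z^2$. We set $\omega_z=1$ if $|z|=1$. For each $s\ge2$, the finitely many questions of size $s$ share a total weight of $2^{-s}$ equally. On ordinary predictions this is the Euclidean norm. One expert's answers about one action are always within squared distance $3$ of their targets.

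The \textit{audit mechanism} runs as follows.
\begin{enumerate}
\item The auditor seals an order $e$. It is either blank or an audit $(\ell,a)\in\{1,2\}\times\A$. Expert 1 seals a forecast $y\in[0,1]$ of whether she has ordered an audit.
\item In round 1, the experts simultaneously submit their answers $m_i$.
\item Unless round 1 is audited, the answers are published. In round 2, the experts simultaneously submit final predictions $p_i\in\Delta(\Out)^{\A}$.
\item If the order is blank, the principal applies the optimistic-max rule to the final predictions.
\item If the order is $(\ell,a)$, the process stops after round $\ell$, without publishing that round's reports. The principal announces that $a$ will be taken. Each expert submits a \textit{revision} of his round $\ell$ report about $a$, and $a$ is taken.
\end{enumerate}
For an audit $e=(\ell,a)$, let $x_{i,e}$ be expert $i$'s round $\ell$ report about $a$, let $r_{i,e}$ be its revision, and let $Z_{i,e}$ be its vector of targets. In round 2 the target is $Y_a$. After an audit the scores are
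\[
S_i=-\|x_{i,e}-Z_{i,e}\|^2-\|r_{i,e}-Z_{i,e}\|^2,
\qquad
S_0=\frac12\sum_{i=1}^n\|x_{i,e}-r_{i,e}\|^2-\frac{y^2}{K}.
\]
After a blank order they are zero. In both cases expert 1 is also charged $(y-\mathbf 1[\text{audit}])^2$. These scores are invariant under permutations of actions and outcomes, and make no reference to the principal's preferences.

In rounds 1 and 2, expert $i$'s information is $\F_i^1=\sigma(t_i,\xi_i)$ and $\F_i^2=\sigma(t_i,\xi_i,m_{-i})$. His strategy gives $x_{i,e}$ and $r_{i,e}$ as functions of this information, so both are defined whichever order is sealed. The order is independent of signals, outcomes and the experts' seeds. His belief about the target is therefore
\[
b_{i,e}=\E[Z_{i,e}\mid\F_i^\ell]
\]
both before and after the audit $e=(\ell,a)$ is announced. A strategy profile is an \textit{$\epsilon$-equilibrium} if it meets the next two conditions, and an \textit{equilibrium} if it meets them with $\epsilon=0$.

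\begin{condition}\label{c1}
No agent can raise its expected score by more than $\epsilon$ by changing its strategy.
\end{condition}
\begin{condition}\label{c2}
For every audit $e$, including those ordered with probability zero, each expert's revision comes within $\epsilon$ of minimizing $\E\|r_{i,e}-Z_{i,e}\|^2$. Equivalently, $\E\|r_{i,e}-b_{i,e}\|^2\le\epsilon$.
\end{condition}

At $\epsilon=0$, Condition~\ref{c1} is Nash equilibrium. Condition~\ref{c2} is the only part of sequential rationality that we use. It says that an expert who faces a fixed action and a strictly proper scoring rule responds optimally.

Let $\pi_e$ be the probability of audit $e$, let $\alpha=\sum_e\pi_e$, and let $R_e=\frac12\sum_i\E\|x_{i,e}-r_{i,e}\|^2$. The expected scores are
\begin{align}
U_i&=-\sum_e\pi_e\big(\E\|x_{i,e}-Z_{i,e}\|^2+\E\|r_{i,e}-Z_{i,e}\|^2\big)\notag\\
&\qquad-\mathbf 1[i=1]\big(\E(y-\alpha)^2+\alpha(1-\alpha)\big),\label{ui}\\
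U_0&=\sum_e\pi_e\big(R_e-\E y^2/K\big).\label{u0}
\end{align}
Nothing that expert $i$ reports affects $m_{-i}$, so nothing he reports affects his own targets or information. He can therefore optimize each term of \eqref{ui} separately.

We need two lemmas. All proofs other than that of the main theorem are in the technical appendix.

\begin{lemma}\label{noaudit}
In every Nash equilibrium of the audit mechanism, the order is blank, $y=0$, and all scores are zero.
\end{lemma}

\begin{lemma}\label{pool}
Under the full questionnaire, for every $i$ and $a$, the signal $t_i$ is conditionally independent of $(h_{-i},Y_a)$ given $h_i$. Consequently $\E[q\mid t_i,h_{-i}]=\bar q$.
\end{lemma}

\begin{theorem}\label{main}
For every $n\ge1$, every information structure and every preference of the principal, the audit mechanism with the full questionnaire is strictly proper. In every equilibrium there is no audit, $m_i=h_i$ and $p_i=\bar q$ for all $i$, and $a^*$ is taken. There is an equilibrium from which no coalition can raise its total expected score.

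If $q(t)$ is determined by the individual predictions $\E[q\mid t_1],\dots,\E[q\mid t_n]$, then $\bar q=q(t)$, and the same conclusions hold with the basic questionnaire.
\end{theorem}

\begin{proof}
We first construct an equilibrium. The order is blank, $y=0$ and $m_i=h_i$. The final prediction $p_i$ is a fixed version of $\E[q\mid t_i,h_{-i}]$, evaluated at the published answers. Every revision repeats the report it revises. Then $r_{i,e}=x_{i,e}=b_{i,e}$, so Condition~\ref{c2} holds, and all scores are zero.

Suppose a coalition deviates. Experts never receive positive scores, so a gain could come only from the auditor's reward. An expert outside the coalition repeats his report and adds nothing to that reward. An expert inside it adds no more than he loses, because
\[
\tfrac12\|x_{i,e}-r_{i,e}\|^2\le\|x_{i,e}-Z_{i,e}\|^2+\|r_{i,e}-Z_{i,e}\|^2 .
\]
The coalition's total is thus at most zero. Coalitions of one agent give Condition~\ref{c1}.

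Now take any equilibrium. By Lemma~\ref{noaudit}, the auditor scores zero and $y=0$. By \eqref{u0} she would earn $R_e$ from ordering $e$, so $R_e=0$ for every $e$. Together with Condition~\ref{c2} this gives
\begin{equation}\label{honest}
x_{i,e}=r_{i,e}=b_{i,e}\qquad\text{for all $i$ and $e$.}
\end{equation}

We show by induction on size that $m_z=h_z$. Let $z=(i,a,o,M)$. The questions in $M$ are smaller than $z$, so they are answered honestly. Then \eqref{honest} gives
\[
m_z=\E\Big[Y_{a,o}\prod_{z'\in M}h_{z'}\;\Big|\;t_i,\xi_i\Big]=h_z .
\]
There are countably many questions, so with probability one all answers are honest. In round 2, \eqref{honest} now gives $p_i=\E[q\mid t_i,h_{-i}]$. This equals $\bar q$ by Lemma~\ref{pool}, and the optimistic-max rule selects $a^*$.

Finally, suppose $q(t)$ is determined by the individual predictions. These are the honest answers of size one, so $\E[q\mid t_i,h_{-i}]=q(t)=\bar q$ under either questionnaire. This replaces Lemma~\ref{pool}, which was the only use of the larger questions.
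\end{proof}

The auditor cannot tell whether a particular report is false. In equilibrium, however, she knows whether the experts' strategies ever produce false reports, and that is enough. Once the action is fixed, each expert wants to state his true belief, and in doing so he supplies the evidence against his earlier report. An audit that the experts expect finds nothing and costs a fee. An audit that nobody expects is free, so arbitrarily small or rare lies attract one. A fixed positive fee would let such lies through.

The condition in the second part of the theorem is generic when signals are finite. Fix their distribution. For two signal values of one expert to give the same prediction, $q$ must satisfy a nontrivial linear equation. For almost every $q$, each expert's prediction therefore reveals his signal. Two rounds of ordinary predictions then lead to the action that the principal would take after seeing all the signals.

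In special cases $\bar q\ne q(t)$. Suppose two experts hold independent fair bits, and the only uncertain action succeeds exactly when the bits agree. Then all honest answers are constant. Losses of this kind cannot be avoided. Define the \textit{reduced structure} to be the one in which expert $i$ observes only his full list $h_i$, and outcomes follow $\bar q$.

\begin{theorem}\label{frontier}
In any mechanism, every Nash equilibrium under the reduced structure is also a Nash equilibrium under the original structure. For finite signals and finite mechanisms with perfect recall, the same holds for sequential equilibria.
\end{theorem}

In such an equilibrium, play is independent of the signals given $h$. A mechanism that always has an equilibrium therefore cannot guarantee any information about outcomes beyond $\bar q$, even if it randomizes over actions.

We next show that some requirement like Condition~\ref{c2} is unavoidable.

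\begin{theorem}\label{nash}
Consider two actions, one expert, and any number of uninformed agents. Mechanisms may randomize and may depend on the principal's preferences, but not on the information structure.
\begin{enumerate}
\item[(a)] If the principal maximizes the probability of one of three outcomes, no mechanism is quasi-strictly proper in Nash equilibrium for every information structure.
\item[(b)] For some continuous preference with two outcomes, every mechanism has an information structure with either no Nash equilibrium, or one that takes the worse action with positive probability.
\end{enumerate}
\end{theorem}

Sequential rationality adds nothing when agents report once and simultaneously. So no one-shot decision rule and bounded joint scoring rule, zero-sum or otherwise, extends Hudson's theorem to all information structures.

For constant $q$, a small addition recovers Hudson's conclusion without Condition~\ref{c2}. Let the auditor optionally attach a hidden prediction $c$ to an order $(2,a)$. If she does, the first term of $S_0$ is replaced by the score difference $\sum_i(\|p_{i,a}-Y_a\|^2-\|c-Y_a\|^2)$. By \eqref{pyth} this has nonpositive expectation against honest predictions, so Lemma~\ref{noaudit} and strict properness hold as before. If $q$ is constant, the choice $c=q_a$ earns $\sum_i\E\|p_{i,a}-q_a\|^2$. Hence $p_i=q$ in every Nash equilibrium.

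\subsection{Mutual Auditing}
When $n\ge2$, the experts can do the auditing themselves. In the \textit{mutual audit mechanism}, expert $i$ is audited by expert $c(i)=i+1$, counted modulo $n$. There are $2n$ \textit{stages} $(\ell,i)$, ordered first by round and then by expert.

After seeing their signals, and before round 1, the experts seal an order and a forecast for each stage. Expert $c(i)$ seals an order $e_{\ell,i}$, which is blank or an action. Expert $i$ seals a forecast $y_{\ell,i}\in[0,1]$, and is always charged $(y_{\ell,i}-\mathbf 1[e_{\ell,i}\text{ is not blank}])^2$.

Only the first order that is not blank is carried out. It stops the process after round $\ell$ as before, and only expert $i$ revises. Dropping subscripts, he receives $6-\|x-Z\|^2-\|r-Z\|^2\ge0$, and $c(i)$ receives $\frac12\|x-r\|^2-y_{\ell,i}^2/K$. If all orders are blank, the optimistic-max rule is applied.

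An audit could now carry information about the signal of the expert who ordered it. A Nash equilibrium has \textit{passive beliefs} \citep{mcafee} if, after an audit that had probability zero, the audited expert revises optimally under the beliefs he held just before it was announced.

\begin{theorem}\label{mutual}
For every $n\ge2$ and every information structure, the mutual audit mechanism with the full questionnaire has a Nash equilibrium with passive beliefs. In every such equilibrium there is no audit, all scores are zero, $m_i=h_i$ and $p_i=\bar q$ for all $i$, and $a^*$ is taken.
\end{theorem}

The proof also applies if orders are sealed before the signals arrive, for example before a group of models is shown the data for a case. Orders then carry no information, and passive beliefs ask for no more than Condition~\ref{c2} does.

\subsection{Biased and Imperfect Agents}
When no audit is expected, an expert's score does not depend on his predictions. One might fear that a slight taste for some action would then destroy the result. The audit fee prevents this, by letting the probability of an audit rise just as far as is needed.

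We return to the mechanism with an auditor. A \textit{bias} of size $\epsilon$ is an extra payoff in $[0,\epsilon]$ that depends on the signals and the action. An equilibrium among agents with such biases is an $\epsilon$-equilibrium as defined above. Suppose the principal's preferences are represented by a $1$-Lipschitz function $v:\Delta(\Out)\to[0,1]$. The \textit{regret} is the expectation of $\max_av(q_a(t))-v(q_{\hat a}(t))$, where $\hat a$ is the action taken.

\begin{theorem}\label{robust}
Let $\rho=(nK\epsilon)^{1/3}\le1$. For every information structure and either questionnaire, every $\epsilon$-equilibrium has audit probability $\alpha\le3\rho$ and satisfies
\[
\sum_{i,a}\E\|x_{i,(\ell,a)}-b_{i,(\ell,a)}\|^2\le40\rho^2\qquad(\ell=1,2).
\]
With one expert, the regret is at most $16\rho$. With $n$ experts and the basic questionnaire, if $q(t)$ is an $L$-Lipschitz function of the individual predictions, the regret is at most $(16+13L\sqrt n)\rho$.
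\end{theorem}

The mechanism does not depend on $\epsilon$, and experts' scores lie in $[-7,0]$. For one expert, its dependence on both $K$ and $\epsilon$ is the best possible.

\begin{theorem}\label{lower}
Let $\epsilon,B>0$ and $\eta=((K-1)\epsilon/B)^{1/3}\le1$. There is a problem with $K$ actions, two outcomes, a $1$-Lipschitz $v$, and one expert with finitely many signals and a bias of size $\epsilon$, for which the following holds. Take any mechanism in which the expert's score lies in an interval of length $B$, and any behavior of the uninformed agents. If at each signal the expert comes within $\epsilon/5$ of maximizing his expected score plus bias, then the regret is at least $\eta/256$.
\end{theorem}

The mechanism in this lower bound may randomize, and may be designed with knowledge of $v$, the information structure and the bias.

\section{Discussion and Future Direction}
Honest conditional prediction with a deterministic decision does not require a second agent who knows what the first one knows. It is enough to have an agent who profits when the first one contradicts himself. This yields honesty about all actions, and pools as much information as can be guaranteed.

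The mechanism has costs. The principal must be committed to carrying out audits, although an agent under the optimistic-max rule has a similar power to force an action by overstating it. Agents have different roles, and scores need not sum to zero out of equilibrium. The full questionnaire, which we need only when individual predictions do not determine $q(t)$, is countably infinite.

Three questions remain. The first is how far passive beliefs can be weakened in Theorem~\ref{mutual}, since challenge mechanisms are known to be sensitive to inferences drawn from unexpected moves \citep{aghion}. The second is the optimal rate for a principal who maximizes expected utility but keeps that utility out of the score. The preference in Theorem~\ref{lower} is nonlinear. The third is empirical. We have run no experiments, and it would be useful to know how quickly a predictor and an auditor trained together approach an equilibrium.

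\appendix
\section{Technical Appendix}

\begin{proof}[Proof of Lemma~\ref{noaudit}]
By \eqref{pyth} and \eqref{ui}, a Nash equilibrium has $y=\alpha$, and $x_{i,e}=r_{i,e}=b_{i,e}$ whenever $\pi_e>0$. Then \eqref{u0} gives $U_0=-\alpha^3/K$. A blank order earns zero, so $\alpha=0$. It follows that $y=0$ and all scores vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pool}]
Fix $i$, $a$ and $o$. Consider the bounded measurable functions $g$ for which $\E[Y_{a,o}\,g(h_{-i})\mid t_i]$ has a version that is a function of $h_i$. They form a vector space closed under bounded monotone limits. This space contains each monomial $\prod_{z'\in M}h_{z'}$, including the constant $1$, since the conditional expectation is then the entry $h_{(i,a,o,M)}$ of $h_i$. Monomials are closed under multiplication and generate the product $\sigma$-algebra. By the functional monotone class theorem, the space contains every bounded measurable $g$.

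Every bounded measurable function of $(h_{-i},Y_a)$ has the form $\sum_oY_{a,o}\,g_o(h_{-i})$. Since $h_i$ is a function of $t_i$, this proves the conditional independence. It implies that $t_i$ and $Y_a$ are conditionally independent given $h$. Hence $\E[Y_a\mid t_i,h_{-i}]=\E[Y_a\mid h]$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{frontier}]
For each $a$, the pair $(h,Y_a)$ has the same law in both structures. Scores involve only the outcome of the chosen action, so strategies that depend only on the lists $h_i$ earn the same in both. This covers the equilibrium itself and all deviations by uninformed agents.

Suppose expert $i$ deviates to a strategy that uses $t_i$. In the reduced structure he can draw $t_i'$ from the conditional law of $t_i$ given $h_i$, and apply that strategy to $t_i'$. By Lemma~\ref{pool}, $(t_i',h_{-i},Y_a)$ has the same law as $(t_i,h_{-i},Y_a)$ for each $a$. The two deviations earn the same, so neither is profitable.

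For a sequential equilibrium, take the completely mixed profiles that generate its beliefs, and use them in the original structure. Under each, the probability of a history depends on $t$ only through $h$. By Lemma~\ref{pool}, at each information set of expert $i$, the conditional law of the history, $h_{-i}$ and $Y_a$ is the same as at the corresponding information set in the reduced structure. The same is true, with $h$ in place of $h_{-i}$, for uninformed agents. Pass to a subsequence along which beliefs converge. The limit beliefs are consistent and give each continuation plan the same payoff as before, so sequential rationality is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nash}]
In both parts, the expert's signal includes a number $x$ that is uniform on $\{0,\frac12,1\}$ and independent of the rest of the signal, and $q$ is affine in $x$. Suppose the claim fails, and fix a Nash equilibrium, which must always take the best action. Let $V$ be the supremum of the expert's expected score over plans, as a function of his signal. We will show that, with the rest of the signal held fixed,
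\begin{equation}\label{flat}
V(0)=V(1)\le V(\tfrac12).
\end{equation}

Assume this for now. The plan used at $x=\frac12$ has an expected score that is affine in $x$. This score is at most $V(0)=V(1)$ at both endpoints and at least that at the midpoint. So the plan is also optimal at $x=0$ and $x=1$.

Consider a second structure, in which $x$ is uniform on $\{0,1\}$. Let the expert use his old plan for $x$ with probability $\frac23$, and his old plan for $\frac12$ with probability $\frac13$. This is a best response to the old strategies of the uninformed agents. For each $a$, the joint law of his plan and $Y_a$ is the same as in the first structure, so their strategies remain best responses too. We have a Nash equilibrium in which, one time in three, the expert acts as if $x=\frac12$.

(a) The principal maximizes the probability of the first outcome. The signal is $(w,x)$, where $w$ takes each value $\frac12\pm2^{-j}$, $j\ge2$, with positive probability. Let
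\[
q_{a_1}=\big(\tfrac12,\tfrac x2,\tfrac{1-x}2\big),\qquad q_{a_2}=(w,1-w,0).
\]
At signals with $w>\frac12$, the equilibrium plan selects $a_2$ and its score does not depend on $x$. Since any signal can copy the plan of another, $V$ does not depend on $x$ at these signals. In the same way, $V$ does not depend on $w$ at signals with $w<\frac12$. Scores are bounded, so $V$ is defined and Lipschitz on all of $[0,1]^2$. Letting $w\to\frac12$ from both sides shows that $V$ does not depend on $x$ at signals with $w<\frac12$ either. This proves \eqref{flat}. In the second structure, with positive probability $a_1$ is chosen and the prediction for it is $(\frac12,\frac14,\frac14)$, which is never the expert's belief there.

(b) Identify a distribution with its success probability $s$, and let the principal maximize $-|s-\frac12|$. The signal is $x$. Action $a_1$ succeeds with probability $x$, and $a_2$ with probability $\frac14$. At $x=0$ and $x=1$ the equilibrium plans select $a_2$, so their scores do not depend on $x$. Any signal can copy them, which gives \eqref{flat}. At $x=\frac12$ the plan selects $a_1$. In the second structure $a_2$ is always best, but $a_1$ is taken with probability $\frac13$.
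\end{proof}

\begin{proof}[Proof of Theorem~\ref{mutual}]
Let all orders be blank and all forecasts zero, with reports and revisions as in the equilibrium constructed for Theorem~\ref{main}. A deviating expert is never audited and earns nothing by auditing. So this is a Nash equilibrium, and it has passive beliefs.

Now take any Nash equilibrium. Suppose some stage is carried out with positive probability, and let $(\ell,i)$ be the last such stage. Let $G_a$ be the event that it is carried out with action $a$, and let $G=\bigcup_aG_a$. These events depend only on the sealed orders.

Expert $i$'s round $\ell$ report about $a$, and its revision, affect his score only on $G_a$. Indeed, later stages have probability zero. At earlier stages nobody has seen this report, and the reward for auditing does not involve targets. So if $G_a$ has positive probability, the report and the revision both minimize $\E[\|\cdot-Z\|^2\mid G_a]$ among $\F_i^\ell$-measurable functions. By \eqref{pyth}, applied to the law conditioned on $G_a$, they agree on $G_a$.

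The forecast $y_{\ell,i}$ equals the probability, given $\F_i^1$, that $e_{\ell,i}$ is not blank. It is therefore positive almost surely on $G$. Apart from her own forecast charges, $c(i)$ thus scores $-y_{\ell,i}^2/K<0$ on $G$.

Let $c(i)$ deviate by leaving her orders blank at this and all later stages. Her forecast charges concern another expert's orders and do not change. Outside $G$, almost surely either an earlier stage is carried out or all orders are blank, so her score is unchanged. On $G$ she now receives either zero or the nonnegative score of an audited expert. The deviation is profitable, a contradiction.

Hence all orders are blank, and all forecasts and scores are zero. With passive beliefs, each revision equals $b_{i,(\ell,a)}$. By always ordering $a$ at stage $(\ell,i)$, expert $c(i)$ would earn $\frac12\E\|x_{i,(\ell,a)}-b_{i,(\ell,a)}\|^2$, so this is zero. We have \eqref{honest}, and the rest follows as in Theorem~\ref{main}.
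\end{proof}

\begin{proof}[Proof of Theorem~\ref{robust}]
Let $\Gamma_e=\sum_i\E\|x_{i,e}-b_{i,e}\|^2$ and $\phi=\E y^2$. Expert $i$ can replace every $x_{i,e}$ by $b_{i,e}$, and expert 1 can replace $y$ by $\alpha$. Condition~\ref{c1}, with \eqref{pyth} and \eqref{ui}, gives
\[
\sum_e\pi_e\Gamma_e\le n\epsilon,\qquad|\sqrt\phi-\alpha|\le\big(\E(y-\alpha)^2\big)^{1/2}\le\sqrt\epsilon\le\rho .
\]
Condition~\ref{c2} and the inequality $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ give
\[
R_e\le\Gamma_e+n\epsilon,\qquad\Gamma_e\le4R_e+2n\epsilon .
\]
By \eqref{u0}, $U_0\le2n\epsilon-\alpha\phi/K$. The auditor could leave the order blank, so $U_0\ge-\epsilon$. She could order any $e$, so $U_0\ge R_e-\phi/K-\epsilon$. Therefore
\[
\alpha\phi\le3\rho^3,\qquad R_e\le\phi/K+3n\epsilon .
\]
The smaller of $\alpha$ and $\sqrt\phi$ is at most $3^{1/3}\rho\le\frac32\rho$, so both are at most $\frac52\rho$. Summing over the $K$ audits of round $\ell$,
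\[
\sum_a\Gamma_{(\ell,a)}\le4\phi+14nK\epsilon\le25\rho^2+14\rho^3\le40\rho^2 .
\]

For the regret, let $d=(\sum_{i,a}\|p_{i,a}-q_a\|^2)^{1/2}$. Each $v(p_{i,a})$ is within $d$ of $v(q_a)$, so the optimistic-max rule loses at most $2d$. An audit loses at most $1$. The regret is thus at most $3\rho+2(\E d^2)^{1/2}$.

Expert $i$'s round 2 beliefs form the vector $b_i=\E[q\mid\F_i^2]$. With one expert $b_1=q$, so $\E d^2\le40\rho^2$ and the regret is at most $16\rho$. With the basic questionnaire, round 1 beliefs are the individual predictions $h$, so $\E\|m-h\|^2\le40\rho^2$. Suppose $q=f(h)$, where $f$ is $L$-Lipschitz on the space of answer profiles. Since $f(m)$ is $\F_i^2$-measurable, \eqref{pyth} gives
\[
\E\|b_i-q\|^2\le\E\|f(m)-f(h)\|^2\le40L^2\rho^2 .
\]
The triangle inequality yields $(\E d^2)^{1/2}\le\sqrt{40}\,(1+L\sqrt n)\rho$. The bound follows because $2\sqrt{40}<13$.
\end{proof}

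\begin{proof}[Proof of Theorem~\ref{lower}]
Identify a distribution with its success probability. Let $k=K-1$, and let $N$ be the smallest even integer that is at least $\max(4,1/\eta)$. Then $1/\eta\le N\le4/\eta$. Put $s_j=\frac14+\frac j{2N}$ for $0\le j\le N$. Let $v$ interpolate linearly between the values
\[
v(0)=v(1)=0,\qquad
v(s_j)=\begin{cases}\frac14&j\text{ even},\\[2pt]\frac14+\frac1{2N}&j\text{ odd}.\end{cases}
\]
This function is $1$-Lipschitz. One \textit{safe} action succeeds with probability $\frac14+\frac1{4N}$, and so has value $\frac14+\frac1{4N}$.

The expert's signal is the vector of success probabilities of the other $k$ actions. With probability $\frac12$ it is a uniformly random vertex of $[0,1]^k$. Otherwise we choose a uniformly random edge of the cube, with free coordinate $a$, and set that coordinate to $s_j$ for a uniformly random $j$. At such an edge signal, a \textit{mistake} means taking $a$ if $j$ is even, and not taking $a$ if $j$ is odd. The bias is $\epsilon$ after a mistake and zero otherwise.

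Let $\bar w$ be the probability of a mistake given an edge signal. Let $\tau$ be the probability of not taking the safe action given a vertex signal. A mistake loses at least $\frac1{4N}$, and not taking the safe action at a vertex loses at least $\frac14$. Hence
\begin{equation}\label{reg}
\text{regret}\ge\frac{\bar w}{8N}+\frac\tau8 .
\end{equation}

Fix an edge, with free coordinate $a$. The other agents are uninformed, so the law of the play under a given plan does not depend on the signal. The plan's expected score is therefore affine along the edge. Its slope has absolute value at most $B$ times the probability that $a$ is taken. Let $g_j$ be the slope of the plan used at $s_j$, and $w_j$ its probability of a mistake. Let $g^-$ and $g^+$ be the slopes of the plans used at the endpoints $0$ and $1$.

The plan for $s_j$, if used at $s_{j\pm1}$, makes a mistake with probability $1-w_j$. Neither of $s_j$ and $s_{j+1}$ gains more than $\epsilon/5$ by copying the other. Adding these two constraints gives
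\[
\frac{g_{j+1}-g_j}{2N}\ge2\epsilon(1-w_j-w_{j+1})-\frac{2\epsilon}5 .
\]
The same comparison between $s_0$ and the endpoint $0$ gives $(g_0-g^-)/4\ge-\epsilon-2\epsilon/5$, so $g_0-g^-\ge-6\epsilon$. Likewise $g^+-g_N\ge-6\epsilon$. Summing,
\[
g^+-g^-\ge4\epsilon N\Big(\frac{4N}5-2\sum_{j=0}^Nw_j\Big)-12\epsilon .
\]
A random endpoint of a random edge is a uniform vertex, independent of the free coordinate. Averaging over edges therefore gives
\[
\frac{2B\tau}k\ge4\epsilon N\Big(\frac{4N}5-2(N+1)\bar w\Big)-12\epsilon .
\]
If $\bar w\le\frac18$, the right side is at least $\epsilon(\frac{11}5N^2-N-12)\ge\epsilon N^2$, since $N\ge4$. Then $\tau\ge\eta^3N^2/2\ge\eta/2$, and \eqref{reg} gives regret at least $\eta/16$. If $\bar w>\frac18$, then \eqref{reg} gives regret at least $1/(64N)\ge\eta/256$.
\end{proof}

\end{document}
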